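\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\etal}{\textit{et al}.}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A Sharp Threshold for Exact Pruning by Proximal Network Slimming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Proximal network slimming (NS) prunes a network by soft thresholding a copy $\xi$ of its batch normalization scaling factors $\gamma$. The copy carries an $\ell_1$ penalty of weight $\lambda$ and is tied to $\gamma$ by a quadratic penalty of weight $\beta$. We ask how tight this tie can be if pruned channels are to stay pruned. Convergence theory cannot answer this, because a channel with a rescaling symmetry is dead at every critical point. We show that the iterates can instead settle into a permanent oscillation at the edge of stability, and that $\xi$ identifies a sparse support without converging. For $\beta=\kappa\sqrt\lambda$ and small $\lambda$, each redundant channel has an explicit threshold $\kappa_i$. Below it, the channel is pruned forever. Above it, the channel generically comes back at every second step. Proximal gradient descent, which uses no copy, cannot keep this support if any threshold is finite. These results are local and hold for general smooth losses. For a normalized layer with generic frozen weights, a small alternating perturbation extends the threshold law to every stable trained initialization, and the surviving channels are those of basis pursuit.
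\end{abstract}

\section{Introduction}
Channel pruning makes a convolutional neural network (CNN) cheaper by deleting entire feature maps. Network slimming (NS) \cite{liu} selects them through an $\ell_1$ penalty on the scaling factors $\gamma$ of the batch normalization (BN) layers. To obtain exact zeroes, Bui \etal\ \cite{bui} proposed proximal NS. It moves the penalty $\lambda\|\cdot\|_1$ to an auxiliary variable $\xi$ and relaxes the constraint $\xi=\gamma$ to a penalty $\frac\beta2\|\gamma-\xi\|^2$. Under smoothness and Kurdyka--\L ojasiewicz assumptions, they proved that bounded iterates converge to a critical point when the step size $1/\alpha$ is small.

The relaxation looks like a compromise that a larger $\beta$ can only improve. The analysis in \cite{bui} treats all $\beta>0$ alike, while the experiments use values from $0.25$ to $100$. This suggests a question: \emph{for which $\beta$ does a pruned channel stay pruned?} Critical points do not help. The penalty can always be lowered by rescaling a ReLU channel, so no such channel survives at a critical point. What can stop the shrinking is the step size. Rescaling sharpens the loss until the gradient step becomes unstable, and the resulting oscillation pushes back. Exact zeroes must then be read off from iterates that never come to rest.

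In this paper, we answer the question for small $\lambda$, near a nondegenerate sparse network at this stability limit. Redundant channel $i$ stays pruned when $\beta/\sqrt\lambda$ is below
\[
\kappa_i=\frac{1-|p_i|}{\sqrt{2\mu}\,|v_i|},
\]
and it does not when $\beta/\sqrt\lambda$ is above. Here $p$ is a dual certificate, $v$ is the top eigenvector of the Hessian, and $\mu$ is the multiplier of the stability constraint. Thus the relaxation is what protects the zeroes. We also propose a one-line perturbation under which this behavior is reached from dense trained networks in $O(1/\lambda)$ steps.

\section{Related Works}
Relaxed variable splitting for sparse networks was analyzed by Dinh and Xin \cite{dinh}. Ye \etal\ \cite{ye} applied proximal gradient descent to the scaling factors, and they pointed out that rescaling can make $\ell_1$-regularized training ill posed. Proposition~\ref{prop} is a version of their observation.

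Finite identification of the support is classical for convergent proximal methods \cite{hare}. Proximal stochastic gradient descent can fail to identify \cite{poon}. Identification is restored by thresholding an averaged or auxiliary sequence \cite{lee,huang,qiu} or by keeping the gradient error small \cite{qin}. These results concern iterates that approach a critical point. In our setting, the gradient keeps oscillating at order $\sqrt\lambda$, far above the threshold $\lambda$.

The edge of stability was documented by Cohen \etal\ \cite{cohen}. The closest analyses are those of Lyu \etal\ \cite{lyu} and Damian \etal\ \cite{damian}, who tracked gradient descent on smooth objectives over finite horizons. In \cite{lyu}, weight decay is shown to steer BN linear regression towards the minimum norm solution. We take from these works the sharpness-constrained problem, the oscillator that couples amplitude and sharpness, and its logarithmic energy. The reading of the squared amplitude as a multiplier appears in \cite{central}. To leading order, their oscillator conserves energy. We show that the splitting damps it, which fixes the amplitude for all time and lets us resolve the zeroes of a nonsmooth penalty. MacDonald \etal\ \cite{mac1,mac2} proved convergence to period-two orbits near flat minima of unregularized least squares. Recurring and delayed loss spikes under BN are studied in \cite{lob,gao}. The idea that resonant forcing shortens a delayed loss of stability is due to Baer \etal\ \cite{baer}. We know of no earlier support identification theorem at the edge of stability.

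\section{Proposed Algorithm}
\subsection{Batch Normalization Layer}
A BN layer standardizes channel $i$, multiplies it by $\gamma_i$, and adds a shift. Let $\gamma\in\R^c$ collect the scaling factors and $W\in\R^n$ the other trainable parameters, where $n=0$ is allowed. Write $x=(W,\gamma)$ and $Ex=\gamma$. For any $u\in\R^{n+c}$ and any channel $i$, we abbreviate $(Eu)_i$ to $u_i$. Unmarked norms are Euclidean. Given a training loss $\Ls$, the objective of \cite{bui} is
\[
F(x,\xi)=\Ls(x)+\lambda\|\xi\|_1+\frac\beta2\|\gamma-\xi\|^2 .
\]
Call channel $i$ \emph{rescalable} if, for some diagonal matrix $\Theta$, the loss is invariant under $(W,\gamma_i)\mapsto(\exp(\tau\Theta)W,\exp(\tau)\gamma_i)$ for all $\tau\in\R$. A channel that feeds a linear layer through a ReLU is rescalable: scale its shift with $\gamma_i$ and its outgoing weights inversely.

\begin{proposition}\label{prop}
If $\Ls$ is locally Lipschitz and channel $i$ is rescalable, then $\gamma_i=\xi_i=0$ at every Clarke critical point of $F$.
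\end{proposition}
\begin{proof}
By invariance, every gradient $G$ of $\Ls$ satisfies $\ip{G_W}{\Theta W}+\gamma_iG_i=0$. Hence so does every Clarke subgradient. At a critical point, some subgradient has $G_W=0$ and $-G_i=\beta(\gamma_i-\xi_i)\in\lambda\partial|\xi_i|$. Therefore $0=-\gamma_iG_i=\beta(\gamma_i-\xi_i)^2+\lambda|\xi_i|$. \qed
\end{proof}

\subsection{Numerical Optimization}
Algorithm~\ref{alg} is full-batch proximal NS with two optional terms. One is a smooth regularizer $\lambda R$, such as weight decay. The other is a perturbation $\pm\lambda e$ along a fixed vector $e$, which may be drawn once at random. With $R=0$ and $e=0$, the updates are those analyzed in \cite{bui}. The operator $\mathcal S(z,\lambda)=\sign(z)\max\{|z|-\lambda,0\}$ acts entrywise.

\begin{algorithm}[t]
\caption{Proximal NS with an optional alternating perturbation}\label{alg}
\begin{algorithmic}[1]
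\REQUIRE $\alpha,\beta,\lambda>0$, a vector $e$, and an initial pair $(x^0,\xi^0)$
\FOR{$t=0,1,2,\dots$}
\STATE $G^t=\nabla\Ls(x^t)+\lambda\nabla R(x^t)+(-1)^t\lambda e$
\STATE $W^{t+1}=W^t-G^t_W/\alpha$
\STATE $\gamma^{t+1}=(\alpha\gamma^t+\beta\xi^t-G^t_\gamma)/(\alpha+\beta)$
\STATE $\xi^{t+1}=\mathcal S\big(\frac{\alpha\xi^t+\beta\gamma^{t+1}}{\alpha+\beta},\frac{\lambda}{\alpha+\beta}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Identification Analysis}
We first describe the networks that take the place of critical points.

\begin{definition}
The sharpness $\sigma(x)$ is the largest eigenvalue of $\nabla^2\Ls(x)$. For a manifold $M$ of local minimizers of $\Ls$, the stable slimming problem is
\begin{equation}\label{eq:P}
\min_{x\in M}\ \phi(x):=\|\gamma\|_1+R(x)\quad\text{s.t.}\quad\sigma(x)\le2\alpha .
\end{equation}
\end{definition}

Let $P$ be the orthogonal projection onto the tangent space of $M$, and put $g=P\nabla\sigma$. Fix $x^*=(W^*,\gamma^*)\in M$, and let $Z=\{i:\gamma_i^*=0\}$ be its set of redundant channels.

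\begin{assumption}\label{ass}
Suppose that
\begin{enumerate}[label=\alph*)]
\item $\Ls$, $R$ and $M$ are smooth near $x^*$, and $\ker\nabla^2\Ls(m)=T_mM$ for $m\in M$.
\item $\sigma(x^*)=2\alpha$ is a simple eigenvalue with unit eigenvector $v$, and $Eg(x^*)\ne0$.
\item At $x^*$, the map $u\mapsto(u_Z,\ip gu)$ sends $T_{x^*}M$ onto $\R^Z\times\R$, and
\begin{equation}\label{eq:kkt}
P(\nabla R+E^\top p)+\mu g=0,
\end{equation}
where $\mu>0$, $p_i=\sign\gamma^*_i$ for $i\notin Z$, and $|p_i|<1$ for $i\in Z$.
\item The restriction of $\phi$ to $\Gamma=\{m\in M:\sigma(m)=2\alpha,\ m_Z=0\}$ has a positive definite Hessian at $x^*$. This is vacuous if $\dim\Gamma=0$.
\end{enumerate}
\end{assumption}

\begin{remark}
A manifold of minimizers and a simple top eigenvalue are also assumed in \cite{lyu,mac2}. Parts (c) and (d) say that $x^*$ is a nondegenerate local solution of \eqref{eq:P}. If $R=0$ and some surviving channel is rescalable, then \eqref{eq:kkt} cannot hold with $\mu=0$, so the sharpness constraint must be active. Section~\ref{sec:model} verifies the whole assumption for a generic normalized layer.
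\end{remark}

For $i\in Z$, define
\begin{equation}\label{eq:kappa}
\kappa_i=\frac{1-|p_i|}{\sqrt{2\mu}\,|v_i|}\in(0,\infty],\qquad\kappa^*=\min_{i\in Z}\kappa_i .
\end{equation}
We consider two kinds of initialization. In each, the sign of $v$ is ours to choose.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item \emph{Unperturbed.} Here $e=0$, and for an arbitrary fixed $B_0>0$,
\[
\|x^0-x^*\|+\|\xi^0-\gamma^*\|\le B_0\sqrt\lambda,\qquad\ip v{x^0-x^*}\ge\sqrt\lambda/B_0 .
\]
\item \emph{Perturbed.} Here $\ip ev>0$, $x^0\in M\cap U$, $\sigma(x^0)\le2\alpha$ and $\xi^0=\gamma^0$. The set $U$ is a sufficiently small neighborhood of $x^*$ that does not depend on $\lambda$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, fix $\kappa>0$ and $e$, and run Algorithm~\ref{alg} with $\beta=\kappa\sqrt\lambda$ from (S1) or (S2). For every $\eta>0$ there are $T,\lambda_0>0$ such that the following hold for all $\lambda<\lambda_0$ and all $t\ge T/\lambda$.
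\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $\|x^t-x^*\|+\|\xi^t-\gamma^*\|\le\eta$ and
\[
\big\|x^t-x^{t+1}-2(-1)^t\sqrt{2\mu\lambda}\,v\big\|\le\eta\sqrt\lambda .
\]
Moreover, $\xi_i^t\neq0$ for $i\notin Z$, and $\Ls(W^t,\xi^t)=\Ls(x^*)+O(\lambda)$.
\item If $i\in Z$ and $\kappa<\kappa_i$, then $\xi_i^t=0$.
\item If $i\in Z$ and $\kappa>\kappa_i$, then $\xi_i^t$ and $\xi_i^{t+1}$ are not both zero. If also $p_i\ne0$, then $\xi_i^t\ne0$ exactly when $(-1)^tp_iv_i>0$.
\end{enumerate}
\end{theorem}

The threshold has a simple reading. A redundant $\gamma_i$ oscillates around $\lambda p_i/\beta$ with amplitude $\sqrt{2\mu\lambda}\,|v_i|$, and $\xi_i$ stays at zero only while $|\gamma_i|\le\lambda/\beta$. A channel whose outgoing weights vanish has $v_i=0$ and $\kappa_i=\infty$. The restriction therefore concerns channels that remain connected, as they do when the weights are frozen.

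Above the threshold, no other initialization helps.

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{ass}, let $e=0$ and $\kappa>\kappa^*$. There are $r,\lambda_0>0$ such that, for $\lambda<\lambda_0$, neither of the following methods has a run that satisfies $\|x^t-x^*\|+\|\xi^t-\gamma^*\|\le r$ and $\xi_Z^t=0$ for all large $t$:
\begin{enumerate}[label=\alph*)]
\item Algorithm~\ref{alg} with $\beta=\kappa\sqrt\lambda$;
\item proximal gradient descent on $\Ls+\lambda R+\lambda\|\gamma\|_1$ with step size $1/\alpha$, where $\xi^t$ stands for $\gamma^t$.
\end{enumerate}
\end{theorem}

Both theorems are proved in the appendix, by finding Lyapunov functions for the limit of the dynamics over windows of $1/\sqrt\lambda$ steps.

\section{A Solvable Model}\label{sec:model}
\subsection{Model Details}
Consider a BN layer with frozen inputs, followed by a frozen linear map and a second BN. We set the numerical constant of the second BN to zero. Its centering removes the shifts of the first. Identify the centered outputs on the training set with $\R^N$, where $2\le N<c$. The squared loss is then
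\begin{equation}\label{eq:model}
\Ls(\gamma)=\frac12\left\|\frac{X\gamma}{\|X\gamma\|}-y\right\|^2,\qquad X\in\R^{N\times c},\quad\|y\|=1,
\end{equation}
and $M$ is the set of $\gamma$ for which $X\gamma$ is a positive multiple of $y$. We take $R=0$. Let $\varsigma$ be the top singular value of $(I-yy^\top)X$ and $v$ its right singular vector.

\subsection{Results}
\begin{theorem}\label{thm:bp}
For each $y$ and almost every $X$, the basis pursuit problem $\min\{\|\gamma\|_1:X\gamma=y\}$ has a unique solution $\gamma^{\rm BP}$, whose support $J$ has $N$ elements. For every $\alpha>0$, Assumption~\ref{ass} holds for \eqref{eq:model} with
\[
\gamma^*=\frac{\varsigma}{\sqrt{2\alpha}}\gamma^{\rm BP},\qquad p=X^\top X_J^{-\top}\sign\gamma_J^{\rm BP},\qquad\mu=\frac{\|\gamma^*\|_1}{4\alpha},
\]
and $p_iv_i\ne0$ for all $i\notin J$. In (S2), $U$ may be any bounded set.
\end{theorem}

Hence, from every trained network that is stable for the step size, the perturbed algorithm finds the basis pursuit support in $O(1/\lambda)$ steps and keeps it, provided that $\kappa<\kappa^*$ and $\lambda$ is small. For any $\kappa$ other than the thresholds, the number of pruned channels, averaged over two consecutive steps, is eventually
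\[
c-N-\tfrac12\,\#\{i\notin J:\kappa_i<\kappa\}.
\]
A tight penalty thus loses exactly half of the zeroes. The loss can be repaired, since the supports of $\xi^t$ and $\xi^{t+1}$ still intersect in $J$.

As an example that can be checked by hand, take
\[
X=\begin{pmatrix}1&1&1/2\\1&-2&1\end{pmatrix},\quad y=\begin{pmatrix}1\\0\end{pmatrix},\quad\alpha=3,\quad\gamma^0=\xi^0=(\tfrac12,\tfrac12,\tfrac12).
\]
Then $\gamma^*=(\frac23,\frac13,0)$, $p=(1,1,\frac12)$, $v=(1,-2,1)/\sqrt6$ and $\mu=\frac1{12}$, so the proof of Theorem~\ref{thm:bp} applies and $\kappa_3=3$. If $\ip ev\neq0$, the third channel stays pruned for $\kappa<3$ and alternates for $\kappa>3$. If $e=0$, the iterates remain multiples of $(1,1,1)$, where $\nabla\Ls=0$, and they shrink to zero. So the perturbation cannot be dropped from Theorem~\ref{thm:bp}.

\section{Conclusion}
Proximal NS can prune exactly without converging, and it does so up to the sharp threshold $\beta=\kappa^*\sqrt\lambda$. Our results assume full-batch gradients, a constant step size, no momentum, and a simple top eigenvalue. The constant $\lambda_0$ is not explicit, and we have not tested the threshold on CNNs. For the unperturbed algorithm, the initializations that we prove successful lie within $O(\sqrt\lambda)$ of $x^*$. Whether minibatch noise can replace the alternating perturbation is left open.

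\appendix
\section{Appendix}
Dividing $\Ls,\lambda,\beta$ by $\alpha$ leaves the iterates, $\mu\lambda$ and $\kappa/\kappa_i$ unchanged, so we take $\alpha=1$. With $\eps=\sqrt\lambda$ and $s^{t+1}\in\partial\|\xi^{t+1}\|_1$, Algorithm~\ref{alg} reads
\begin{align}
x^{t+1}-x^t&=-\nabla\Ls(x^t)-\kappa\eps E^\top(Ex^{t+1}-\xi^t)-\eps^2\big(\nabla R(x^t)+(-1)^te\big),\label{eq:x}\\
\xi^{t+1}-\xi^t&=\kappa\eps(Ex^{t+1}-\xi^{t+1})-\eps^2s^{t+1}.\label{eq:xi}
\end{align}
Write $H=\nabla^2\Ls$. Fix a compact neighborhood $K$ of $x^*$ in $M$ on which $\sigma$ is simple with a smooth unit eigenvector $v(m)$, the other nonzero eigenvalues of $H$ lie in $(0,2)$, and $Eg\ne0$. Put $\delta(m)=\ip e{v(m)}$. If $e\ne0$, we also require $\delta>0$ on $K$.

A \emph{state} is a pair $(x,\xi)$ at an even time such that the point $m=\pi(x)$ of $M$ nearest to $x$ lies in $K$. Its coordinates $(a,w,d,\omega)$, with $w\perp v(m)$, are defined by
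\[
x=m+\eps(av(m)+w),\qquad\xi=Em-\eps d,\qquad\sigma(m)=2+\eps(\omega+\kappa\|Ev(m)\|^2).
\]
A \emph{window} consists of $2\lceil1/(2\eps)\rceil$ steps, and a prime marks a value after one window. The constants $C,c_0,c_1,\dots$ are positive and independent of $\eps$. The values of $C$ and $c_0$ may change from line to line.

\begin{lemma}[Limit System]\label{lem:limit}
Take states indexed by $k$, with $\eps=\eps_k\to0$, $(a_k,w_k,d_k)$ bounded, and $\omega_k$ bounded above. Count time from these states and put $\tau=\eps t$. Along a subsequence, $m_k\to\bar m$, the runs move by $O(\eps)$ while $\tau$ is bounded, and
\[
x^t=m_k+\eps\big(h(\tau)+(-1)^ta(\tau)v\big)+o(\eps),\qquad\xi^t=Em_k+\eps Y(\tau)+o(\eps)
\]
locally uniformly in $\tau>0$. Here $h(\tau)\in T_{\bar m}M$ and $h(0)=0$. With $d=Eh-Y$, $\omega=\omega(0)+\ip gh$, and coefficients evaluated at $\bar m$, we have almost everywhere
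\begin{equation}\label{eq:lim}
\dot h=-\tfrac12a^2g-P(\kappa E^\top d+\nabla R),\qquad\dot Y=\kappa d-s,\qquad\dot a=\omega a+\delta .
\end{equation}
The values $a(0),d(0),\omega(0)$ are the limits of $a_k,d_k,\omega_k$. If $\omega(0)=-\infty$, the last equation is replaced by $a(\tau)=0$ for $\tau>0$. Finally, $|s_i|\le1$, and $s_i=\sign(z_i+Y_i)$ whenever $z_i+Y_i\ne0$, where $z_i=\lim(m_k)_i/\eps_k\in[-\infty,\infty]$.
\end{lemma}
\begin{proof}
Put $\hat x^t=(x^t-m_k)/\eps$ and $Y^t=(\xi^t-Em_k)/\eps$. Fix a bounded interval of $\tau$, and stop the run if $\|\hat x^t\|+\|Y^t\|$ exceeds a large constant. Until then, with $D=\nabla^3\Ls(m_k)$, equations \eqref{eq:x} and \eqref{eq:xi} give
\begin{align*}
\hat x^{t+1}&=(I-H(m_k))\hat x^t+\eps\varphi^t+O(\eps^2),\\
\varphi^t&=-\tfrac12D[\hat x^t,\hat x^t]-\kappa E^\top(E\hat x^{t+1}-Y^t)-\nabla R(m_k)-(-1)^te,\\
Y^{t+1}&=Y^t+\eps\big(\kappa(E\hat x^{t+1}-Y^{t+1})-s^{t+1}\big).
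\end{align*}
Split $\hat x^t=h^t+(-1)^ta^tv(m_k)+w^t$ along the kernel, the top eigenvector, and the other eigenvectors of $H(m_k)$. The last part contracts, so $\|w^t\|\le(1-c_0)^t\|w^0\|+O(\eps)$. The increments of $h^t$ and $Y^t$ are $O(\eps)$, and
\[
a^{t+1}=(\sigma(m_k)-1)a^t+\eps(-1)^{t+1}\ip{v(m_k)}{\varphi^t}+O(\eps^2).
\]

Suppose first that $\omega(0)$ is finite, so that the increments of $a^t$ are also $O(\eps)$. Pass to a subsequence along which $(h^t,Y^t,a^t)$ converges uniformly and $s^t$ converges weakly, as functions of $\tau$. Differentiating $PHP=0$ along $M$ gives $PD[h,h]=0$ for tangent $h$. The derivative formula for a simple eigenvalue gives $PD[v,v]=g$. Terms containing $w^t$ contribute $O(\eps)$ in total. So do terms of the form $\eps(-1)^t$ times a polynomial in $(h^t,Y^t,a^t)$, as one sees by pairing consecutive steps. The remaining terms of $P\varphi^t$ and of $(-1)^{t+1}\ip v{\varphi^t}$ converge to
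\[
-\tfrac12a^2g-P(\kappa E^\top d+\nabla R)\qquad\text{and}\qquad a\ip gh-\kappa\|Ev\|^2a+\delta .
\]
The equation for $Y$ averages in the same way, and we obtain \eqref{eq:lim}.

If $\omega(0)=-\infty$, then $(1-|\sigma(m_k)-1|)/\eps\to\infty$. Hence $|a^t|\le|a^0|+o(1)$, and $a^t\to0$ locally uniformly in $\tau>0$. This gives the first two equations with $a=0$. In both cases, $s_i^t$ eventually equals the sign of $z_i+Y_i$ near any time at which the latter is nonzero.

Finally, $\mathcal E=\frac12\|h\|^2+\frac12\|Y\|^2+\frac14a^2$ satisfies $\dot{\mathcal E}\le C(1+\mathcal E)$, because the terms $a^2\ip gh$ cancel. The limit is thus bounded independently of the stopping level. If that level is large enough, the runs with large $k$ are never stopped. \qed
\end{proof}

In particular, $m_k'=m_k+\eps h(1)+o(\eps)$ and $(a_k',w_k',d_k',\omega_k')\to(a(1),0,d(1),\omega(1))$. We prove uniform statements about one window by applying Lemma~\ref{lem:limit} to a hypothetical sequence of counterexamples.

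For the next lemma, put $A=I+EPE^\top$, $q=A^{-1}Eg$, and
\[
\ell=\|g\|^2-\ip q{Eg}=\ip g{(I+PE^\top EP)^{-1}g}>0 .
\]
With $\chi=\omega-\ip qd$ and $\chi_+=\max\{\chi,0\}$, define
\[
Q=\tfrac12\ip d{A^{-1}d}+\frac{\chi_+^2}{2\ell}+\frac{a^2}4 .
\]
A bound on $Q$ bounds $a$ and $d$, and it bounds $\omega$ from above.

\begin{lemma}[No Spikes]\label{lem:bound}
Suppose that $\delta>0$ on $K$. There are $B,\nu>0$ such that, for small $\eps$, a window maps the set $\mathcal B=\{Q\le B,\ \|w\|\le1,\ a\ge-\nu\}$ into itself, provided that $m'\in K$. Limits of states in $\mathcal B$ satisfy $a(\tau)\ge0$ on $[\frac14,1]$.
\end{lemma}
\begin{proof}
Along \eqref{eq:lim}, with constants that are uniform on $K$,
\begin{equation}\label{eq:dchi}
\dot d=-\tfrac12a^2Eg-\kappa Ad+O(1),\qquad\dot\chi=-\tfrac12\ell a^2+O(1).
\end{equation}
Therefore
\begin{equation}\label{eq:Q}
\dot Q\le-\kappa\|d\|^2+\tfrac12a^2(\chi-\chi_+)+C\sqrt Q\le-\kappa\|d\|^2+C\sqrt Q .
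\end{equation}
If $\omega(0)=-\infty$, then $\chi_+=0$, $Q$ can only jump down at $\tau=0$, and the final bound in \eqref{eq:Q} still holds. So $\sqrt Q$ grows at rate at most some $C_1$.

We claim that there is $\Lambda_0$ such that $Q(1)<Q(0)$ whenever $Q(0)=\Lambda^2\ge\Lambda_0^2$ and $a\ge0$ on $[\frac14,1]$. Suppose that $Q(1)\ge Q(0)$ with $\Lambda$ large. Then $|\sqrt Q-\Lambda|\le C_1$ on $[0,1]$, and \eqref{eq:Q} gives $\int_0^1\|d\|^2\le C\Lambda$. Choose $\tau_1\in(0,\frac14)$ and $\tau_2\in(\frac34,1)$ at which $\|d\|\le C\sqrt\Lambda$. Integrating the first equation of \eqref{eq:dchi} and using $Eg\ne0$, we get $\int_{\tau_1}^{\tau_2}a^2\le C\sqrt\Lambda$. The same equation then gives $\|d\|\le C\sqrt\Lambda$ throughout $[\tau_1,\tau_2]$.

At some point of this interval $a^2\le C\sqrt\Lambda$, so the lower bound on $Q$ forces $\chi\ge c_0\Lambda$ there. By \eqref{eq:dchi}, $\chi$ varies by at most $C\sqrt\Lambda$ on the interval. Hence $\omega\ge c_0\Lambda$ on $[\frac14,\frac34]$, for a smaller $c_0$. Since $a(\frac14)\ge0$, the equation for $a$ yields
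\[
a(\tfrac34)\ge\delta\,\frac{\exp(c_0\Lambda/2)-1}{c_0\Lambda}.
\]
This contradicts $a\le2(\Lambda+C_1)$ and proves the claim.

Put $B=(\Lambda_0+C_1+1)^2$. If $Q(0)\le B$, then $\omega\le C_2$ on $[0,1]$ for some $C_2\ge4$. Let $\nu=\min_K\delta/(2C_2)$. For finite $\omega(0)$, we have $\dot a\ge\delta/2$ whenever $-\nu\le a\le0$. So $a(0)\ge-\nu$ implies $a\ge0$ on $[\frac14,1]$, which also holds if $\omega(0)=-\infty$. The claim and the growth bound now give $Q(1)<B$. Also $a(1)>-\nu$ and $w_k'\to0$, which excludes any sequence of counterexamples. \qed
\end{proof}

Let $\tilde\Gamma=\{(\theta,E\theta):\theta\in\Gamma\}$. For a state, let $(\theta,E\theta)$ be the point of $\tilde\Gamma$ nearest to $(m,\xi)$, and let $\rho$ be the distance between them. Fix $r_*>0$ small enough for the following facts, which come from Assumption~\ref{ass}(c) and (d), to hold within distance $2r_*$ of $x^*$. Points of $M$ lie in $K$, and their coordinates outside $Z$ have the signs $p_i$. The only critical point of $\phi|_\Gamma$ is $x^*$, and $\phi(\theta)-\phi(x^*)\asymp\|\theta-x^*\|^2$. Since $m\mapsto(m_Z,\sigma(m))$ is a submersion,
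\begin{equation}\label{eq:eb}
\rho\le C\big(|\sigma(m)-2|+\|m_Z\|_1\big)+\eps\|d\| .
\end{equation}

\begin{lemma}[Approach to $\Gamma$]\label{lem:approach}
In the setting of Lemma~\ref{lem:bound}, there are $r\in(0,r_*]$ and $B_1,c_1>0$ such that, for small $\eps$, every state in $\mathcal B$ with $\|m-x^*\|\le r$ and $\rho\ge B_1\eps$ satisfies $\rho'\le\rho-c_1\eps$.
\end{lemma}
\begin{proof}
It suffices to find $r$ and $c_1$ such that $\limsup(\rho_k'-\rho_k)/\eps_k\le-2c_1$ whenever $\eps_k\to0$ and $\rho_k/\eps_k\to\infty$. Along a subsequence,
\[
\frac{m_k-\theta_k}{\rho_k}\to u,\qquad\frac{\xi_k-E\theta_k}{\rho_k}\to Eu,\qquad\frac{\sigma(m_k)-2}{\rho_k}\to\zeta\le0 .
\]
By \eqref{eq:eb}, $|\zeta|+\|u_Z\|_1\ge1/C$. Since $m_k,\theta_k\in M$ are $O(r)$ apart, $u=Pu+O(r)$ and $\ip gu=\zeta+O(r)$. Bounding $\rho_k'$ by the distance to $(\theta_k,E\theta_k)$ gives
\begin{equation}\label{eq:rho}
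\limsup\frac{\rho_k'-\rho_k}{\eps_k}\le\int_0^1\big(\ip u{\dot h}+\ip{Eu}{\dot Y}\big)\,d\tau .
\end{equation}
By \eqref{eq:lim}, the integrand is $-\frac12a^2\zeta-\ip{\nabla R+E^\top s}u+O(r)$. If $\zeta<0$, then $\omega(0)=-\infty$ and $a=0$, so $a^2\zeta=0$ in all cases. If $i\in Z$ and $u_i\ne0$, then $z_i$ is infinite with the sign of $u_i$. So $s_iu_i=|u_i|$ on $Z$, while $s_i=p_i$ outside $Z$. By \eqref{eq:kkt}, the integrand equals
\[
\mu\zeta-\sum_{i\in Z}(|u_i|-p_iu_i)+O(r)\le-3c_1+O(r),
\]
with $c_1>0$ independent of $r$. Take $r$ small. \qed
\end{proof}

\begin{lemma}[Descent along $\Gamma$]\label{lem:descent}
Fix bounds on $|a|$, $\|w\|$ and $\rho/\eps$. For every $\eta>0$ there is $c_2>0$ such that, for small $\eps$, states that obey these bounds and have $\|m-x^*\|\le r_*$ satisfy
\[
\phi(\theta')\le\max\{\phi(\theta)-c_2\eps,\ \phi(x^*)+\eta\}.
\]
\end{lemma}
\begin{proof}
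The bound on $\rho/\eps$ bounds $d$ and $\omega$, so Lemma~\ref{lem:limit} applies with $\bar m\in\Gamma$. Any $u\in T_{\bar m}\Gamma$ has $u_Z=0$ and $\ip gu=0$. Hence
\[
\ip u{\dot h}+\ip{Eu}{\dot Y}=-\ip{\nabla R+E^\top p}u .
\]
The component of $(\dot h,\dot Y)$ tangent to $\tilde\Gamma$ is therefore $-\operatorname{grad}\phi$, where $\phi$ is viewed as a function on $\tilde\Gamma$. At points of $\tilde\Gamma$, the derivative of the nearest point map is the tangential projection. Thus, uniformly over the states considered,
\[
\phi(\theta')-\phi(\theta)=-\eps\|\operatorname{grad}\phi(\theta)\|^2+o(\eps).
\]
The gradient is bounded away from zero where $\phi(\theta)\ge\phi(x^*)+\eta/2$. Elsewhere the change is $O(\eps)$, so $\phi(\theta')\le\phi(x^*)+\eta$. \qed
\end{proof}

Next, evaluate $g$ and $\delta\ge0$ at $x^*$ and put $a_*=\sqrt{2\mu}$. By Assumption~\ref{ass}(c), the linear map $\mathcal T(h,Y)=(Eh-Y,\,Y_Z,\,\ip gh)$ on $T_{x^*}M\times\R^c$ is surjective. For a state, define
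\begin{align*}
\psi&=(\psi_1,\psi_2,\psi_3)=(d-p/\kappa,\ \xi_Z/\eps,\ \omega+\delta/a_*),\\
V&=\tfrac12\ip\psi{(\mathcal T\mathcal T^*)^{-1}\psi}+\tfrac14(a^2-a_*^2)-\mu\log(a/a_*),
\end{align*}
with $V=\infty$ if $a\le0$. Then $V\ge0$, with equality only when $\psi=0$ and $a=a_*$. A bound on $V$ bounds $\psi$, $a$ and $1/a$. By \eqref{eq:eb}, it also bounds $\rho/\eps$.

\begin{lemma}[Damping]\label{lem:damp}
For $B_2>\eta>0$ there are $r_1\in(0,r_*]$ and $c_3>0$ such that, for small $\eps$, every state with $\|m-x^*\|\le r_1$ and $V,\|w\|\le B_2$ satisfies $\|w'\|\le\eta$ and $V'\le\max\{V-c_3,\eta\}$.
\end{lemma}
\begin{proof}
Otherwise, let $r_1,c_3,\eps\to0$ along counterexamples. Since $w_k'\to0$, we obtain a limit with $\bar m=x^*$, $a>0$, $\psi_2=z_Z+Y_Z$, and $V(1)\ge\max\{V(0),\eta\}$. By \eqref{eq:kkt}, the first two equations of \eqref{eq:lim} read
\[
(\dot h,\dot Y)=-\mathcal T^*\big(\kappa\psi_1,\ s_Z-p_Z,\ \tfrac12a^2-\mu\big).
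\]
Also $\dot\psi=\mathcal T(\dot h,\dot Y)$. The part of $V$ that depends on $a$ has derivative $(\frac12a^2-\mu)(\omega+\delta/a)$. Hence
\[
\dot V=-\kappa\|\psi_1\|^2-\big(\|\psi_2\|_1-\ip{p_Z}{\psi_2}\big)-\frac\delta2(a^2-a_*^2)\Big(\frac1{a_*}-\frac1a\Big),
\]
and all three terms are nonpositive. Since $V(1)\ge V(0)$, we get $\psi_1=0$ and $\psi_2=0$ on $[0,1]$. Then $Y_Z$ is constant, and $\dot Y_i=\kappa d_i-p_i=0$ for $i\notin Z$. So $Eh=Y+d$ is constant, which gives $0=E\dot h=-(\frac12a^2-\mu)Eg$. Thus $a=a_*$, and $\dot a=0$ gives $\psi_3=0$. Therefore $V(1)=0$, a contradiction. \qed
\end{proof}

\begin{lemma}[Capture]\label{lem:capture}
For every $B_2$ there is $r_0>0$ such that conclusions (i)--(iii) of Theorem~\ref{thm:main} hold for all runs that start from a state with $\|m-x^*\|\le r_0$ and $V,\|w\|\le B_2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:damp} with $\eta=B_2/2$. The bounds $V,\|w\|\le B_2$ persist while $\|m-x^*\|\le r_1$. If $r_0$ is small, Lemma~\ref{lem:descent} and the quadratic growth of $\phi$ keep $m$ in this ball, by induction on the windows. They also bring $m$ permanently into any prescribed smaller ball within $O(1/\eps)$ windows. Now apply Lemma~\ref{lem:damp} again. For any $\eta_1>0$ and small $\eps$, we find that $\|m-x^*\|,V,\|w\|\le\eta_1$ at the start of every window after $O(1/\eps^2)$ steps.

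A limit of such states with $\eta_1,\eps\to0$ has $V\equiv0$, since $\dot V\le0$. Use Lemma~\ref{lem:limit} for $\tau\in[\frac12,3]$, which covers the following window. It shows that, after $O(1/\eps^2)$ steps,
\[
\frac{x^t-x^{t+1}}\eps\approx2(-1)^ta_*v,\qquad f^t:=\frac{\kappa(\gamma^t-\xi^t)}\eps\approx p+(-1)^t\kappa a_*Ev,\qquad\frac{\xi_Z^t}\eps\approx0 .
\]
The errors are uniform in $t$, and they are as small as we wish when $\eta_1$ and $\eps$ are small. The point $(W^t,\xi^t)$ is within $O(\eps)$ of $M$, on which $\nabla\Ls=0$ and $\Ls$ is locally constant. This proves (i).

Fix $i\in Z$ and put $b^t=\xi_i^t/\eps^2=O(1/\eps)$. Equation \eqref{eq:xi} is equivalent to
\[
b^{t+1}=\mathcal S(b^t+f_i^{t+1},1).
\]
If $\kappa<\kappa_i$, then $|f_i^t|\le1-c_0$. Hence $|b^{t+1}|\le\max\{|b^t|-c_0,0\}$, and (ii) holds after $O(1/\eps)$ more steps.

Now let $\kappa>\kappa_i$. If $p_i=0$, then $|f_i^{t+1}|>1$, so $b^t$ and $b^{t+1}$ cannot both vanish. Otherwise we may assume by symmetry that $p_i>0$. Consider the times $t$ with $(-1)^tv_i<0$. At these times, $f_i^{t+1}>1$ and $\Sigma:=f_i^{t+1}+f_i^{t+2}\in[c_0,2-c_0]$. We always have $b^{t+1}\ge b^t+f_i^{t+1}-1$. So if $b^{t+2}<0$, then $b^{t+2}=b^{t+1}+f_i^{t+2}+1\ge b^t+c_0$. Hence $b^t\ge0$ at one of these times within $O(1/\eps)$ steps. Whenever $b^t\ge0$,
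\[
b^{t+1}=b^t+f_i^{t+1}-1>0,\qquad b^{t+2}=\max\{b^t+\Sigma-2,0\}.
\]
After $O(1/\eps)$ further steps, $b^t=0<b^{t+1}$ at all these times. This proves (iii). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
In (S1), we have $m-x^*=O(\eps)$ and $\ip v{m-x^*}=O(\eps^2)$. So $a$, $1/a$, $w$ and $\psi$ are bounded, and Lemma~\ref{lem:capture} applies.

In (S2), the initial state has $Q=0$, $a=0$ and $w=0$, so it lies in $\mathcal B$. By Lemmas~\ref{lem:bound} and~\ref{lem:approach}, $\rho$ falls from its initial value $\rho^0$ to at most $B_1\eps$ within $\rho^0/(c_1\eps)$ windows. Each window moves the state by at most $C\eps$, so the total movement is at most $C\rho^0$. If $U$ is small, the state therefore stays well inside the ball of radius $r$ in which Lemma~\ref{lem:approach} applies.

From then on, $\rho\le(B_1+C)\eps$ as long as $m$ remains in that ball. For small $U$, Lemma~\ref{lem:descent} keeps $m$ there, and it brings $m$ into any prescribed neighborhood of $x^*$ within $O(1/\eps)$ windows. The bound on $\rho/\eps$ bounds $\psi$, and in particular $|\omega|$. Limits of these states thus satisfy $a\ge0$ and $\dot a\ge\delta-Ca$ on $[\frac14,1]$, so $a'\ge c_0$ after every such window. Consequently $V,\|w\|\le B_2$, with $B_2$ independent of the prescribed neighborhood. Choose that neighborhood to have radius $r_0$, and apply Lemma~\ref{lem:capture}. \qed
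\end{proof}

\begin{proof}[of Theorem~\ref{thm:conv}]
Suppose that such a run exists. The estimates below hold for large $t$, with constants independent of small $r$. Choose $i\in Z$ with $\kappa_i<\kappa$, so that $v_i\ne0$. Put $\Delta^t=x^{t+1}-x^t$, and let $\vartheta=\eps$ in case (a) and $\vartheta=\eps^2$ in case (b). In both cases,
\[
\Delta^t=-\nabla\Ls(x^t)+O(\vartheta),\qquad\Delta_i^t=O(\vartheta).
\]
For the second estimate in case (a), note that \eqref{eq:xi} forces $|\gamma_i^t|\le\eps/\kappa$.

It follows that $\Delta^{t+1}=(I-H(x^*))\Delta^t+O(r\|\Delta^t\|+\vartheta)$. Since $\nabla\Ls(x)=H(m)(x-m)+O(\|x-m\|^2)$, we also have $\|\nabla\Ls(x)\|\asymp\|x-m\|$ and $P(x^*)\Delta^t=O(r\|\Delta^t\|+\vartheta)$. Let $\bar\Delta=\limsup\|\Delta^t\|$. The matrix $I-H(x^*)$ contracts the normal directions orthogonal to $v$. So the part of $\Delta^t$ orthogonal to $v$ is eventually at most $C(r\bar\Delta+\vartheta)$. Because $\Delta_i^t=O(\vartheta)$ and $v_i\neq0$, the same holds for the part along $v$. For small $r$, we conclude that $\bar\Delta\le C\vartheta$, and hence $\|x^t-m^t\|\le C\vartheta$.

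Choose $u\in T_{x^*}M$ with $u_Z=0$ and $\ip gu=-1$. By \eqref{eq:kkt}, $\ip{\nabla R(x^*)+E^\top p}u=\mu$. In case (b), this gives $\ip u{\Delta^t}=-\eps^2(\mu+O(r))$, which is impossible for a bounded run.

In case (a), use the coordinates $(a,w,d,\omega)$ at all times, odd or even. We have shown that $a^t$ and $w^t$ are bounded. Since $\pi(m+z)=m+Pz+O(\|z\|^2)$, equations \eqref{eq:x} and \eqref{eq:xi} give
\[
m^{t+1}-m^t=-\kappa\eps^2PE^\top d^t+O(\eps^2),\qquad d^{t+1}=(I-\kappa\eps A)d^t+O(\eps).
\]
As $I\preceq A\preceq2I$, eventually $\|d^t\|\le C$. Then $m^{t+1}-m^t=O(\eps^2)$ and $x^{t+1}-m^{t+1}=(I-H(m^t))(x^t-m^t)+O(\eps^2)$. Hence, eventually,
\begin{equation}\label{eq:rec}
w^t=O(\eps),\qquad\omega^{t+1}-\omega^t=O(\eps),\qquad|a^{t+1}|=(1+\eps\omega^t)|a^t|+O(\eps).
\end{equation}
Both $x^t-m^t$ and $x^{t+1}-m^t$ are now $O(\eps|a^t|+\eps^2)$, so the expansion improves to
\begin{align*}
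m^{t+1}-m^t&=-\eps^2\big(P(\kappa E^\top d^t+\nabla R)+O(|a^t|+\eps)\big),\\
\xi^{t+1}-\xi^t&=\eps^2\big(\kappa d^t-s^{t+1}+O(|a^t|+\eps)\big).
\end{align*}
The bounded sequence $\ip u{m^t}+\ip{Eu}{\xi^t}$ therefore has increments $-\eps^2(\mu+O(r+|a^t|+\eps))$. So $|a^t|\ge c_0$ infinitely often. By \eqref{eq:rec}, after decreasing $c_0$, this happens at arbitrarily late even times.

At such a time, $|\omega^t|$ is bounded by a constant. Indeed, $\omega$ changes by $O(1)$ in one window. If $\omega^t$ were large and positive, \eqref{eq:rec} would push $|a|$ above its bound one window later. If it were large and negative, \eqref{eq:rec} applied from one window earlier would give $|a^t|<c_0$. After changing the sign of $v$ if necessary, this state has $V,\|w\|\le B_2$, with $B_2$ independent of $r$. For small $r$, Lemma~\ref{lem:capture} gives conclusion (iii) for channel $i$, which contradicts $\xi_Z^t=0$. \qed
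\end{proof}

\begin{proof}[of Theorem~\ref{thm:bp}]
For almost every $X$, the following hold for every set $J$ of $N$ columns: $X_J$ is invertible, $X_J^{-1}y$ has no zero entry, and $X_i^\top X_J^{-\top}s\notin\{0,\pm1\}$ for all $i\notin J$ and $s\in\{\pm1\}^J$. Also $\varsigma$ is simple and $v$ has no zero entry, as one sees by taking $X$ Gaussian. Basis pursuit is a linear program, so it has a solution supported on some such $J$. Its optimality condition gives the stated $p$ with $|p_i|\le1$, and hence $0<|p_i|<1$ outside $J$. Every other solution has $\ip p\gamma=\|\gamma\|_1$, so it is supported on $J$ and equals $\gamma^{\rm BP}$.

On $M$, we have $H(\gamma)=X^\top(I-yy^\top)X/\|X\gamma\|^2$. Its kernel is the tangent space $\{u:Xu\in\R y\}$, its top eigenvector is $v$, and $\sigma=\varsigma^2/\|X\gamma\|^2$. Thus $\gamma^*$ is the unique solution of \eqref{eq:P}. For tangent $u$, at $\gamma^*$ and with $\alpha=1$,
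\[
\ip pu=\|\gamma^{\rm BP}\|_1\ip y{Xu},\qquad\ip gu=-\frac{4\ip y{Xu}}{\|X\gamma^*\|}.
\]
This proves \eqref{eq:kkt} with the stated $\mu$, and it shows that $Eg=g\ne0$. The map in Assumption~\ref{ass}(c) is injective because $X_J$ is invertible. Its domain and target both have dimension $c-N+1$, so it is onto. Moreover $\Gamma=\{\gamma^*\}$. Hence Assumption~\ref{ass} holds.

Given a bounded $U$, take $K=\{m\in M:\sigma(m)\le2+c_0,\ \|m-\gamma^*\|\le C\}$. Here $c_0$ is so small that the second eigenvalue stays below $2$, and $C$ exceeds $\rho^0+1$ for all initial states in $U$. This set has all the properties required of $K$. We extend Lemma~\ref{lem:approach} to the states in $\mathcal B$ with $\|m-\gamma^*\|\ge r$. A limit of such states has $\sigma(\bar m)\le2$ and $s\in\partial\|\bar m\|_1$. Inequality \eqref{eq:rho} holds with the tangent vector $u=(\bar m-\gamma^*)/(\sqrt2\|\bar m-\gamma^*\|)$, and its integrand is $-\frac12a^2\ip gu-\ip su$.

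If $\sigma(\bar m)<2$, then $a=0$. If $\sigma(\bar m)=2$, then $Xu=0$ and $\ip gu=0$. In both cases, convexity bounds the integrand by
\[
-\frac{\|\bar m\|_1-\|\gamma^*\|_1}{\sqrt2\,\|\bar m-\gamma^*\|}.
\]
This is at most a negative constant, by the uniqueness of $\gamma^*$ and the compactness of $K$. After decreasing $c_1$, Lemma~\ref{lem:approach} therefore holds on all of $K$. The bounds $\rho\le\rho^0+O(\eps)$ and $\sigma\le2+O(\eps)$ keep the run in $K$. After $O(1/\eps)$ windows, $\rho=O(\eps)$ forever, and we finish as in the proof of Theorem~\ref{thm:main}. \qed
\end{proof}

\end{document}
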